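\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Regular}{\mathsf{Regular}}
\newcommand{\DetReg}{\mathsf{DetReg}}
\newcommand{\lo}[1]{\lfloor #1\rfloor}
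\newcommand{\hi}[1]{\lceil #1\rceil}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Cobham Theorem for Randomized Automata\\ on Infinite Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic B\"uchi automata (PBA) can recognize languages that are not
$\omega$-regular, even if one only asks whether the probability of acceptance
is positive, or whether it is $1$. We show that, under these two semantics,
all of this additional power is tied to the particular dice that the automaton
rolls. If $m$ and $n$ are coprime, then a language that can be recognized both
with $m$-sided dice and with $n$-sided dice, using boundedly many rolls per
input symbol, is $\omega$-regular. In fact, every non-regular language of a
PBA with rational probabilities has a prime that occurs in a denominator of
every such PBA for the language. Next, a PBA whose language is unaffected by
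all small changes to its non-zero probabilities recognizes an $\omega$-regular
language. Hence hierarchical PBAs are as expressive as all such automata. These
results follow from a structure theorem: on a suitable family of inputs, every
non-regular PBA language tests the convergence of a series
$\sum_j k_j^d\rho^{k_j}$, and the base $\rho$ is integral over the ring
generated by the probabilities of any automaton for the language.
\end{abstract}

\section{Introduction}

A probabilistic B\"uchi automaton (PBA) reads an infinite string and chooses
each successor state at random. The model is due to Baier and
Gr\"o{\ss}er~\cite{BG05}, and it describes finite state systems that react to
an environment forever and use randomization in doing so. The basic questions
about such a system are qualitative. Accordingly, a PBA $\cB$ has a
\emph{probable semantics} $\cL_{>0}(\cB)$, the set of strings accepted with
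positive probability, and an \emph{almost-sure semantics} $\cL_{=1}(\cB)$, the
set of strings accepted with probability $1$. On finite strings the
corresponding languages are regular, and depend only on which transitions are
possible. On infinite strings both properties fail. For every $0<\lambda<1$,
\[
 \sL_\lambda=\Big\{a^{k_1}b\,a^{k_2}b\cdots \;\Big|\; k_j\ge1
 \text{ and } \sum_j\lambda^{k_j}<\infty\Big\}
\]
is the probable semantics of a PBA with three states. This language is not
$\omega$-regular, and it changes with $\lambda$~\cite{BG05,BBG08}.

Chadha, Sistla and Viswanathan~\cite{CSV11} investigated how far this power
extends. They located the languages of PBAs in the Borel hierarchy, proved that
emptiness is $\Sigma^0_2$-complete under the probable semantics, and found a
syntactic class, the \emph{hierarchical} PBAs, that captures regularity. It
remained unclear what the non-regular languages have in common. Since they can
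encode computations of counter machines, one might expect very little. In
particular, one might hope that some non-regular language can be recognized
with whatever dice are at hand, as is usual for randomized algorithms. We show
that there is no such language. All our results concern the probable and
almost-sure semantics, and they fall under three themes.

The first theme is the dependence on the dice. Say that a PBA \emph{uses
$n$-sided dice} if all its transition probabilities lie in $\Z[1/n]$. This
means that it can be implemented with a bounded number of rolls of a fair
$n$-sided die per input symbol.
\begin{enumerate}[(A)]
\item Let $m,n\ge2$. Every language that can be recognized both with $m$-sided
 dice and with $n$-sided dice is $\omega$-regular if and only if $m$ and $n$
 are coprime.
\item For every non-regular language of a PBA with rational probabilities there
 is a prime $p$ such that every PBA with rational probabilities for that
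 language has a denominator divisible by $p$.
\item Let $R_1$ and $R_2$ be rings that are integrally closed in a common
 subfield of $\Real$. Every language that can be recognized both with
 probabilities in $R_1$ and with probabilities in $R_2$ is $\omega$-regular if
 and only if $R_1\cap R_2=\Z$.
\end{enumerate}
The automata being compared need not be related in size or in structure.
Result (A) has the form of Cobham's theorem~\cite{Cob69}, by which a set of
natural numbers that is recognized by finite automata in two multiplicatively
independent bases is ultimately periodic. Here the input stays the same, and
what changes is the base of the randomness.

The second theme is robustness. The probabilities in a model are seldom known
exactly, so one would like its language not to depend on them. Hierarchical
PBAs have this property. We show that no automaton with this property defines a
language that they cannot.
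\begin{enumerate}[(A)]
\setcounter{enumi}{3}
\item If the language of a PBA is preserved by all sufficiently small changes
 to its non-zero probabilities, then it is $\omega$-regular. It is enough that
 the language is preserved by a set of changes of positive Lebesgue measure.
\end{enumerate}

The last theme, on which the other two rest, is the structure of non-regular
languages. It turns out that the example $\sL_\lambda$ is typical.
\begin{enumerate}[(A)]
\setcounter{enumi}{4}
\item The language $\sL$ of a PBA is non-regular if and only if there are
 finite words $u,w,l_j,r_j$, an integer $d\ge0$ and a number $0<\rho<1$ such
 that one of $\sL$ and its complement contains
 \[
  u\,(l_1w^{k_1}r_1)(l_2w^{k_2}r_2)\cdots
 \]
 for exactly those sequences of positive integers for which
 $\sum_jk_j^d\rho^{k_j}<\infty$. One can choose $\rho$ to be integral over the
 ring generated by the probabilities of every automaton for $\sL$.
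\end{enumerate}

The obstacle to (E) is that a language may reveal its non-regularity only on
very complicated inputs. We therefore allow limits of finite words as contexts,
and consider the resulting congruence on a compact semigroup. The main
observation is that the classes of this congruence are convex for inclusion of
supports, although acceptance is not monotone in the support. Together with
Simon's factorization forests, this traces non-regularity to the repetition of
a single finite word $w$. An extremal choice of context then isolates one
series, whose base is an eigenvalue of a matrix of $w$. The complicated part of
the input is confined to the context, where it does not affect the arithmetic.

We fix notation in Section~\ref{sec:prelim} and develop limits of words in
Section~\ref{sec:limits}. Section~\ref{sec:structure} proves (E), and
Section~\ref{sec:dice} derives (A)--(D). Section~\ref{sec:conc} lists some open
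questions.

\head{Related Work.}
The basic theory of PBAs is in~\cite{BG05,BBG08,BGB12}. These papers show that
changing the probabilities of the automaton for $\sL_\lambda$ can change its
language. Sufficient conditions for regularity include uniformity~\cite{BG05},
a hierarchical structure~\cite{CSV11}, and the bounds on ambiguity of L\"oding
and Pirogov~\cite{LP20}. The latter authors observe that, under the qualitative
semantics, the exact probabilities are irrelevant for their classes. By (D),
this irrelevance alone implies regularity. They also prove that regularity is
undecidable, even for weak automata. We know of no earlier theorem of Cobham
type for the probabilities of an automaton. There are such theorems for
automata on infinite strings~\cite{BBB10}, but they concern the base in which a
real number is written. If unboundedly many tosses are allowed, a finite
automaton can simulate any rational bias with any coin (see~\cite{MP05}), so
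the bound on the number of rolls per symbol is essential in (A).

Several of our tools come from earlier work. Pairs consisting of a support and
a limit support, the stabilization of idempotents, the term ``leak'', and the
use of Simon's theorem for probabilistic automata are taken from the study of
the value~1 problem by Fijalkow, Gimbert, Kelmendi and Oualhadj~\cite{FGKO15}.
Fijalkow~\cite{Fij17} develops a compact monoid of limits of words.
Lemmas~\ref{lem:regroup} and~\ref{lem:outcome} are a variant of the analysis of
strongly asymptotic words in~\cite{CSV11}. Growth rates of the form $k^d\rho^k$
are used to compare weighted automata in~\cite{CKMP22}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\Sigma$ is a finite alphabet. We write $\Regular$ for the class of
$\omega$-regular languages, and $\DetReg$ for the class of languages of finite
deterministic B\"uchi automata. For functions on the positive integers,
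$g\asymp h$ means that $c^{-1}h\le g\le ch$ for some constant $c>0$.

\head{Factorizations.}
We use the factorization forest theorem in the following form.

\begin{prop}[Simon~\cite{Sim90}]
\label{prop:simon}
Let $\varphi$ be a morphism from $\Sigma^+$ to a finite semigroup. Let
$Z_0=\Sigma$. Let $Z_{h+1}$ consist of $Z_h$, of $Z_hZ_h$, and of all words
$x_1\cdots x_n$ with $n\ge3$ and $x_i\in Z_h$ such that
$\varphi(x_1)=\dots=\varphi(x_n)$ is idempotent. Then $Z_h=\Sigma^+$ for some
$h$.
\end{prop}

\head{Rings.}
By a ring we mean a subring of $\Real$ that contains $1$. A complex number is
\emph{integral} over $R$ if it is a root of a monic polynomial with
coefficients in $R$. Such numbers are closed under sums, differences and
products, and a number is integral if one of its positive powers is. A subring
$R$ of a field $K$ is \emph{integrally closed in $K$} if it contains every
element of $K$ that is integral over it. A unique factorization domain, such as
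$\Z[1/n]$, is integrally closed in its field of fractions.

\head{Non-negative matrices.}
By the Perron--Frobenius theorem, the spectral radius of a non-negative square
matrix $T$ is one of its eigenvalues. Call $T$ \emph{steady} if $T^2$ and $T$
have the same zero entries. A \emph{class} of $T$ is a strongly connected
component of the graph of its positive entries, and the class is \emph{cyclic}
if it contains a cycle. The \emph{rates} of $T$ are the spectral radii of the
diagonal blocks $T_C$ of its cyclic classes $C$. The next lemma is standard
(see~\cite{FS80}).

\begin{lem}
\label{lem:growth}
Let $T$ be steady.
\begin{enumerate}[(1)]
\item A fixed non-negative linear combination of the entries of $T^k$ either
 vanishes for all $k\ge1$, or is $\asymp k^d\rho^k$ for an integer $d\ge0$ and
 a rate $\rho$ of $T$.
\item For $t\ge1$, the rates of $T^t$ are the $t$-th powers of the rates of
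 $T$.
\item If $T$ is stochastic, then $T^k$ converges.
\end{enumerate}
\end{lem}
\begin{proof}
All powers of $T$ have the same zero entries. Hence they have the same classes,
and $T_C$ is positive for each cyclic class $C$. Since $(T^t)_C=(T_C)^t$, we
get (2). Since the recurrent classes are aperiodic, we get (3).

For (1) it suffices to treat one entry, which we may assume to be positive for
all $k$. By Perron's theorem all entries of $T_C^k$ are $\asymp\rho_C^k$, where
$\rho_C$ is the rate of $C$. Sort the paths that contribute to the entry by the
sequence of transitions that they take between different classes. There are
finitely many sorts, and those that avoid cyclic classes contribute nothing for
large $k$. Consider a sort with $c$ such transitions that passes through the
cyclic classes $C_1,\dots,C_m$. For large $k$ its weight is within a constant
factor of
$\sum_{k_1+\dots+k_m=k-c}\prod_i\rho_{C_i}^{k_i}$, and hence of $k^d\rho^k$,
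where $\rho=\max_i\rho_{C_i}$ and the maximum is attained $d+1$ times. The
fastest growing sort determines the order of the entry.
\end{proof}

\subsection{Probabilistic automata}

A \emph{probabilistic automaton} is a triple $\cA=(Q,I,\delta)$. Here $Q$ is a
finite set of states, $I\subseteq Q$ is a non-empty set of initial states, and
$\delta:Q\times\Sigma\times Q\to[0,1]$ satisfies $\sum_q\delta(p,a,q)=1$ for all
$p$ and $a$. The automaton is \emph{over} a ring $R$ if all values of $\delta$
lie in $R$. For $u\in\Sigma^*$, let $\post(u)$ be the set of states that are
reached on $u$ with positive probability from some initial state.

An initial state and a word $\alpha\in\Sigma^\omega$ determine a random run in
the usual way. The following definition lets us treat all qualitative semantics
at once.

\begin{defi}
The \emph{outcome} $\Out_\cA(\alpha)$ is the family of all $X\subseteq Q$ such
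that, from some initial state, the set of states visited infinitely often on
$\alpha$ equals $X$ with positive probability. The automaton \emph{recognizes}
$\sL\subseteq\Sigma^\omega$ if membership of $\alpha$ in $\sL$ depends only on
$\Out_\cA(\alpha)$. A language is \emph{recognized over $R$} if some automaton
over $R$ recognizes it.
\end{defi}

A \emph{PBA} $\cB$ is a probabilistic automaton with one initial state and a
set $Q_f$ of final states. A word is in $\cL_{>0}(\cB)$ if some member of its
outcome meets $Q_f$, and in $\cL_{=1}(\cB)$ if all members do. So $\cB$
recognizes both languages. The same is true for Rabin, Streett and Muller
conditions. In particular, deterministic Muller automata show that every
$\omega$-regular language is recognized over $\Z$.

The \emph{disjoint union} of automata $\cA_1,\dots,\cA_m$ has all their states,
initial states and transitions. Its outcome determines the outcome of each
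$\cA_i$, so it recognizes every language that one of them recognizes.

\begin{exa}[\cite{BG05,BBG08}]
\label{exa:lambda}
Take an initial state $q_0$, a state $q_1$ and an absorbing state $q_r$. On $a$,
the state $q_0$ stays with probability $\lambda$ and otherwise moves to $q_1$,
while $q_1$ stays. On $b$, the state $q_1$ moves to $q_0$, and $q_0$ moves to
$q_r$. This automaton is over $\Z[\lambda]$. With $Q_f=\{q_0\}$ its probable
semantics is $\sL_\lambda$. This language is non-empty and has no ultimately
periodic word, so it is not $\omega$-regular. With $Q_f=\{q_r\}$ its
almost-sure semantics meets $(a^+b)^\omega$ in
$(a^+b)^\omega\setminus\sL_\lambda$, so it is not $\omega$-regular either.
\end{exa}

A \emph{reweighting} of a PBA is obtained by changing its probabilities while
keeping the set of transitions of positive probability. A PBA is
\emph{hierarchical} if its states can be assigned levels so that no possible
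transition lowers the level, and each state has at most one successor of its
own level on each symbol. We need the following results only in
Section~\ref{sec:dice}.

\begin{prop}[{\cite[Sections 4.1 and 5]{CSV11}}]
\label{prop:csv}
Hierarchical PBAs define exactly $\Regular$ under the probable semantics, and
exactly $\DetReg$ under the almost-sure semantics. The probable semantics of a
hierarchical PBA is preserved by reweighting. For any PBA $\cB$, if
$\cL_{=1}(\cB)$ is $\omega$-regular then it belongs to $\DetReg$.
\end{prop}

\section{Limits of finite words}
\label{sec:limits}

In this section we fix an automaton $\cA=(Q,I,\delta)$ and a language $\sL$
that it recognizes. We construct a compact semigroup of limits of words, and
show that $\sL$ induces a congruence on it whose classes are convex
(Lemma~\ref{lem:convex}).

\subsection{Kernels and graphs}

An \emph{edge} is a triple $(p,X,q)$ with $p,q\in Q$ and $X\subseteq Q$. It
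leads from $p$ to $q$ and has \emph{label} $X$. A \emph{graph} is a set of edges
in which at least one edge leaves each state. A \emph{kernel} gives, for each
state, a probability distribution on the edges that leave it. Graphs and
kernels are multiplied by
\begin{align*}
 GH&=\{(p,X\cup Y,q)\mid (p,X,p')\in G\text{ and }(p',Y,q)\in H
       \text{ for some }p'\},\\
 (st)(p,Z,q)&=\sum_{p'}\ \sum_{X\cup Y=Z}s(p,X,p')\,t(p',Y,q).
\end{align*}
The support of a product of kernels is the product of their supports. There are
finitely many graphs, so we can fix $N\ge1$ such that $G^N$ is idempotent for
every graph $G$. A \emph{bottom component} of $G$ is a strongly connected
component $D$ from which no edge leads to a state outside $D$. We write
$\lab(D)$ for the union of the labels of its edges.

The kernel of a word $x\in\Sigma^+$ assigns to $(p,X,q)$ the probability that
the run from $p$ on $x$ ends in $q$ and that $X$ is the set of states entered by
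its transitions. The \emph{graph of $x$} is the support of this kernel. Both
maps are morphisms.

\begin{defi}
The \emph{limit semigroup} $\bS$ of $\cA$ is the closure of the set of pairs
(kernel of $x$, graph of $x$), for $x\in\Sigma^+$, where graphs carry the
discrete topology. We write $\bS^1$ for $\bS$ with an identity adjoined.
\end{defi}

We use the same symbol for a word and its image in $\bS$, and we write
$s(p,X,q)$ for the values of the kernel of $s\in\bS$. Each $s\in\bS$ has two
graphs. Its second component $\hi s$ consists of the edges that are possible in
the words approaching $s$. The support $\lo s\subseteq\hi s$ of its kernel
consists of the edges whose probability does not tend to $0$. Both are
morphisms, and they agree on words. Write
\[
 s\preceq t\quad\text{if}\quad \hi s=\hi t\text{ and }\lo s\subseteq\lo t .
\]
This preorder is compatible with products, and $\{s\mid s\preceq t\}$ is closed
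for each $t$.

The semigroup $\bS$ is compact. Its topology is given by the metric
\[
 \dist(s,t)=\max_p\sum_{X,q}|s(p,X,q)-t(p,X,q)|\quad\text{if }\hi s=\hi t,
\]
with $\dist(s,t)=2$ otherwise. It satisfies
$\dist(ss',tt')\le\dist(s,t)+\dist(s',t')$.

\begin{lem}
\label{lem:regroup}
For every sequence $s_1,s_2,\dots$ in $\bS$ there are indices
$0=i_0<i_1<\cdots$ and an idempotent $f\in\bS$ such that the products
$t_m=s_{i_m+1}\cdots s_{i_{m+1}}$ satisfy $\dist(t_m,f)\le2^{-m}$ for all
$m\ge1$.
\end{lem}
\begin{proof}
For each $m\ge1$, cover $\bS$ by finitely many sets of diameter at most
$2^{-m}$. Ramsey's theorem gives infinite sets of positive integers
$J_1\supseteq J_2\supseteq\cdots$ such that the products $s_{i+1}\cdots s_j$
with $i<j$ in $J_m$ are within $2^{-m}$ of each other. Choose increasing indices
$i_m\in J_m$. Then $t_mt_{m+1}$ and all $t_{m'}$ with $m'\ge m$ are within
$2^{-m}$ of $t_m$. So $(t_m)$ has a limit $f$ with $\dist(t_m,f)\le 2^{-m}$ and
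$ff=f$.
\end{proof}

With $s\in\bS$ we associate the stochastic matrix on $Q\times2^Q$ given by
\[
 T_s\big((p,Y),(q,Z)\big)=\sum_{X:\;Y\cup X=Z}s(p,X,q).
\]
Then $T_{st}=T_sT_t$ and $s(p,X,q)=T_s((p,\emptyset),(q,X))$. Let $\rk(s)$ be
the rank of $T_s$. We call $s$ \emph{steady} if $\lo s$ and $\hi s$ are
idempotent. In that case $T_s$ is a steady matrix. Note that $s^N$ is always
steady. The \emph{rates} of a steady word $w$ in $\cA$ are the rates of $T_w$.
If $\cA$ is over $R$, they are spectral radii of non-negative matrices over $R$.

\begin{lem}
\label{lem:powers}
If $s$ is steady, then $s^k$ converges to an idempotent $s^\infty\preceq s$
with $ss^\infty=s^\infty s=s^\infty$. Every edge of $\lo{s^\infty}$ ends in a
bottom component $D$ of $\lo s$ and has a label that contains $\lab(D)$.
\end{lem}
\begin{proof}
Convergence follows from Lemma~\ref{lem:growth}(3), and the identities follow
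by continuity. Also $s^\infty\preceq s$, because $s^k\preceq s$ for all $k$.
The finite Markov chain that repeatedly draws an edge according to $s$ almost
surely enters a bottom component and then takes all its edges. This gives the
last assertion.
\end{proof}

\subsection{Verdicts}

A sequence of non-empty words $x_1,x_2,\dots$ \emph{represents} $s\in\bS$ if
each $x_j$ has graph $\hi s$ and $\sum_j\dist(x_j,s)<\infty$. Every element of
$\bS$ is represented by some sequence.

\begin{lem}
\label{lem:outcome}
If $x_1,x_2,\dots$ represents $s$, then $\Out_\cA(ux_1x_2\cdots)$ consists of
the sets $\lab(D)$, where $D$ is a bottom component of $\lo s$ that is reachable
from $\post(u)$ in $\hi s$.
\end{lem}
\begin{proof}
A run takes one edge of $\hi s$ on each block $x_j$. The set of states that it
visits infinitely often is the union of the labels of the edges that it takes
infinitely often. Given the past, the edge on $x_j$ lies outside $\lo s$ with
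probability at most $\dist(x_j,s)$. So almost surely this happens for only
finitely many $j$. For large $j$, each edge of $\lo s$ has probability bounded
away from $0$ in $x_j$. So, by the conditional Borel--Cantelli lemma, almost
surely an edge of $\lo s$ is taken infinitely often if its source occurs at
infinitely many block boundaries. Hence, almost surely, the states that occur
at infinitely many boundaries form a bottom component $D$ of $\lo s$, and the
states visited infinitely often form $\lab(D)$. This component is reachable
from $\post(u)$ in $\hi s$.

Conversely, let $D$ be reachable by a path of length $n$. From some initial
state, the run is in $D$ after $ux_1\cdots x_n$ with positive probability. On
each later block it takes an edge of $\lo s$ with a probability that is
positive, because $\lo s\subseteq\hi s$, and is at least $1-\dist(x_j,s)$. So
with positive probability it is in $D$ at all later boundaries.
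\end{proof}

We may therefore define the \emph{verdict} $V(u,s)$ to be $1$ if
$ux_1x_2\cdots\in\sL$ and $0$ otherwise, where $(x_j)$ is any sequence that
represents $s$. It depends only on $\post(u)$, $\lo s$ and $\hi s$. Grouping the
blocks $n$ at a time shows that
\begin{equation}
\label{eq:power}
 V(u,s^n)=V(u,s)\qquad(n\ge1).
\end{equation}
The next lemma says that a steady element absorbs the elements below it.

\begin{lem}
\label{lem:absorb}
Let $t$ be steady, and let each of $s,s'\in\bS^1$ be either the identity or
$\preceq t$. Then $V(u,sts')=V(u,t)$.
\end{lem}
\begin{proof}
Put $H=\lo t$ and $H'=\lo{sts'}$. Then $H'\subseteq H$ and $\hi{sts'}=\hi t$.
Since $H$ is idempotent, every non-empty path of $H$ gives an edge of $H$,
labelled by the union of its labels. So every state has an $H$-edge into a
bottom component of $H$, and every state of a bottom component $D$ has an
$H$-edge with label $\lab(D)$. Edges of $s$ and $s'$ that start in $D$ stay in
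$D$ and have labels within $\lab(D)$. It follows that
\begin{itemize}
\item every state has an $H'$-edge into a bottom component of $H$, and
\item from a state of such a component $D$, all $H'$-edges stay in $D$ and have
 labels within $\lab(D)$, and one of them has label $\lab(D)$.
\end{itemize}
Hence each bottom component $D'$ of $H'$ lies in a bottom component $D$ of $H$
and has the same union of labels, and each $D$ contains some $D'$. As $D$ is
strongly connected in $\hi t$, it is reachable in $\hi t$ if and only if $D'$
is. Now apply Lemma~\ref{lem:outcome}.
\end{proof}

\begin{defi}
For $s,t\in\bS$, write $s\approx t$ if $\hi s=\hi t$ and $V(u,lsr)=V(u,ltr)$ for
all $u\in\Sigma^*$ and $l,r\in\bS^1$.
\end{defi}

This is a congruence on $\bS$, and words with the same graph are congruent.
Adding edges to $\lo s$ can change a verdict in either direction. Nevertheless,
the following holds.

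\begin{lem}
\label{lem:convex}
If $x\preceq y\preceq z$ and $x\approx z$, then $y\approx z$.
\end{lem}
\begin{proof}
Fix $u,l,r$, and put $\bar x=(lxr)^N$, $\bar y=(lyr)^N$ and $\bar z=(lzr)^N$.
These elements are steady. They satisfy $\bar x\preceq\bar y\preceq\bar z$ and
$\bar x\approx\bar z$. Therefore
\[
 V(u,\bar y)=V(u,\bar y\bar x)=V(u,\bar y\bar z)=V(u,\bar z),
\]
where the first and last equalities come from Lemma~\ref{lem:absorb}.
By~\eqref{eq:power}, $V(u,lyr)=V(u,lzr)$.
\end{proof}

\section{Non-regular languages}
\label{sec:structure}

This section is devoted to the following theorem.

\begin{thm}
\label{thm:main}
Suppose that $\sL$ is recognized by a probabilistic automaton and is not
$\omega$-regular. Then there are a number $\rho\in(0,1)$, an integer $d\ge0$, a
word $u$, non-empty words $w$ and $l_j,r_j$ $(j\ge1)$, and a language
$\sL'\in\{\sL,\Sigma^\omega\setminus\sL\}$ with the following properties.
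\begin{enumerate}[(1)]
\item For every sequence of positive integers $k_1,k_2,\dots$,
 \[
  u\,(l_1w^{k_1}r_1)(l_2w^{k_2}r_2)\cdots\in\sL'
  \quad\Longleftrightarrow\quad \sum_jk_j^d\rho^{k_j}<\infty .
 \]
\item For every ring $R$ over which $\sL$ is recognized, there is an integer
 $t\ge1$ such that $\rho^t$ is the spectral radius of a non-negative matrix
 over $R$. In particular, $\rho$ is integral over $R$.
\end{enumerate}
Conversely, no $\omega$-regular language has property~(1).
\end{thm}

The proof has two parts.
\begin{itemize}
\item Every automaton for a non-regular language has a \emph{critical word},
 that is, a steady word $w$ with $w^\infty\not\approx w$
 (Lemma~\ref{lem:critical}).
\item A critical word yields a series, whose base is shared by any given finite
 family of automata for the language (Lemma~\ref{lem:series}).
\end{itemize}

\subsection{Critical words}

\begin{lem}
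\label{lem:critical}
Let $\cA$ recognize $\sL$. If $w^\infty\approx w$ for every steady word $w$,
then $\sL$ is $\omega$-regular.
\end{lem}
\begin{proof}
Call $s\in\bS$ \emph{faithful} if it is congruent to the words with graph
$\hi s$. Words are faithful, and so are products of faithful elements.

\head{Claim:} Every element of $\bS$ is faithful.

\head{Proof of the claim:}
Apply Proposition~\ref{prop:simon} to the morphism that sends a word to its
graph, and let $\overline{Z_h}$ be the closure of $Z_h$ in $\bS$. Since
$\overline{Z_h}=\bS$ for some $h$, we may argue by induction on $h$. The set
$\overline{Z_0}$ consists of letters. Let $s\in\overline{Z_{h+1}}$. Take words
of $Z_{h+1}$ that converge to $s$, and pass to a subsequence on which the same
clause of the definition applies. In the last clause, split each word into its
first factor, its last factor, and the rest. By compactness, one of the
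following holds:
\begin{enumerate}[(a)]
\item $s\in\overline{Z_h}$;
\item $s=s_1s_2$ with $s_1,s_2\in\overline{Z_h}$;
\item $s=s_1ts_2$ with $s_1,s_2\in\overline{Z_h}$ and $t\in\bS$, where
 $\hi{s_1}=\hi t=\hi{s_2}$ is an idempotent graph $G$.
\end{enumerate}
Only (c) needs an argument. Let $w$ be a word with graph $G$. By induction,
$s\approx wtw$. Clearly $wtw\preceq w$. We show that $w^\infty\preceq wtw$.

Let $(p,X,q)\in\lo{w^\infty}$. By Lemma~\ref{lem:powers} this is an edge of $G$,
the state $q$ lies in a bottom component $D$ of $G$, and $\lab(D)\subseteq X$.
Choose any edge $(q,Y,q')$ of $\lo t\subseteq G$. Then $q'\in D$ and
$Y\subseteq\lab(D)$. Since $G$ is idempotent, it has an edge $(q',Y',q)$, and
$Y'\subseteq\lab(D)$. These three edges show that $(p,X,q)\in\lo{wtw}$.

Thus $w^\infty\preceq wtw\preceq w$. As $w^\infty\approx w$,
Lemma~\ref{lem:convex} gives $wtw\approx w$, and so $s\approx w$. This proves
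the claim.

\medskip
We finish with B\"uchi's Ramsey argument. For $S\subseteq Q$ and an idempotent
graph $G$, let $U_S=\{u\mid\post(u)=S\}$, and let $W_G$ be the set of non-empty
words with graph $G$. These are regular sets. By Ramsey's theorem, the finitely
many languages $U_SW_G^\omega$ cover $\Sigma^\omega$.

Let $\alpha=ux_1x_2\cdots$ with $u\in U_S$ and $x_j\in W_G$. By
Lemma~\ref{lem:regroup}, the $x_j$ can be grouped into a sequence that
represents some $f$ with $\hi f=G$. So $\alpha\in\sL$ if and only if
$V(u,f)=1$. By the claim $V(u,f)=V(u,x_1)$, and this depends only on $S$ and
$G$. Hence $\sL$ is a union of some of the languages $U_SW_G^\omega$.
\end{proof}

\subsection{From a critical word to a series}

An arbitrary context that distinguishes $w^\infty$ from $w$ is not good enough
for our purposes. Several unlikely events may compete in it, and the quantity
that matters may then be a quotient of their probabilities. Quotients do not
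preserve integrality. We shall choose a context in which no unlikely change of
behavior is harmless. For this we need to measure how far an element is from an
idempotent.

Let $e\in\bS$ be idempotent. Then $e=e^\infty$. By Lemma~\ref{lem:powers}, every
edge of $\lo e$ ends in a bottom component $D$ of $\lo e$ and has a label
containing $\lab(D)$. In particular, all edges within $D$ have label $\lab(D)$.
On $D$, the kernel of $e$ is thus an irreducible idempotent stochastic matrix,
so all its rows equal the unique stationary distribution. Let
\[
 \bS_e=\{s\in\bS\mid s=ese\text{ and }\hi s=\hi e\}.
\]
This is a closed subsemigroup with identity $e$. For $s\in\bS_e$ we have
$s=es$, so the distribution of the label and the endpoint of an $s$-edge is the
same from all states of $D$. Let $\leak_D(s)$ be the probability that this edge
ends outside $D$ or has a label not contained in $\lab(D)$. Put
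$\leak(s)=\sum_D\leak_D(s)$, where $D$ ranges over the bottom components of
$\lo e$. Note that $\leak(e)=0$, and that $e\preceq s$ implies $\leak_D(s)<1$
for all $D$.

\begin{lem}
\label{lem:leak}
Let $e\in\bS$ be idempotent.
\begin{enumerate}[(1)]
\item For $s\in\bS_e$ and $p\in Q$,
 \[
  \sum_{X,q}|s(p,X,q)-e(p,X,q)|\le2\max_D\leak_D(s),
 \]
 where $D$ ranges over the bottom components reachable from $p$ in $\lo e$. In
 particular, $\dist(s,e)\le2\,\leak(s)$.
\item There is a continuous multiplicative map $\Delta:\bS_e\to[0,1]$ with
 $\Delta(e)=1$ and
 \[
  \Delta(s)\le\exp\Big(-\sum_D\leak_D(s)\,\big(1-\leak_D(s)\big)\Big).
 \]
\item If $f\in\bS_e$ is idempotent and $f\ne e$, then $\rk(f)<\rk(e)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Suppose first that $p$ lies in a bottom component $D$, and write $s=se$.
With probability $1-\leak_D(s)$ the first factor ends in $D$ with a label within
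$\lab(D)$. Conditioned on this event, the combined edge has the distribution of
an $e$-edge from $p$. This gives the bound $2\,\leak_D(s)$. For general $p$,
write $s=es$ and $e=ee$. The first factor leads from $p$ into a bottom
component, and there the previous case applies.

(2) Fix a bottom component $D$. Define a substochastic matrix $P_D(s)$, indexed
by the bottom components $E$ with $\lab(E)\subseteq\lab(D)$, as follows. Its
$(E,E')$ entry is the probability that an $s$-edge from a state of $E$ ends in
$E'$ and has a label within $\lab(D)$. Since $s=se$, every edge of $\lo s$ ends
in some bottom component $E'$ and has a label containing $\lab(E')$. So an edge
whose label is within $\lab(D)$ ends in one of the indexing components. It
follows that $P_D(st)=P_D(s)P_D(t)$. Also, $P_D(e)$ is the identity matrix.

Let $\ell=\leak_D(s)$. Row $D$ of $P_D(s)$ has diagonal entry $1-\ell$, and its
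other entries sum to at most $\ell$. Every other row has Euclidean length at
most $1$. By Hadamard's inequality,
\[
 |\det P_D(s)|\le\sqrt{(1-\ell)^2+\ell^2}=\sqrt{1-2\ell(1-\ell)}
 \le\exp(-\ell(1-\ell)).
\]
Take $\Delta(s)=\prod_D|\det P_D(s)|$.

(3) We have $T_f=T_eT_f=T_fT_e$. So the column space of $T_f$ is contained in
that of $T_e$. If the ranks are equal, then the projection $T_f$ fixes the
column space of $T_e$. Then $T_f=T_fT_e=T_e$, and so $f=e$.
\end{proof}

Now let $\cA$ be the disjoint union of automata $\cA_1,\dots,\cA_m$ with state
sets $Q_1,\dots,Q_m$. Restriction to $Q_i$ is a continuous morphism from the
limit semigroup of $\cA$ to that of $\cA_i$. It is onto, because its image is
compact and contains all words. If $\cA_i$ recognizes $\sL$, then restriction
preserves verdicts, because a sequence that represents an element also
represents its restriction.

\begin{lem}
\label{lem:series}
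Let $\cA$ be the disjoint union of automata $\cA_1,\dots,\cA_m$, each of which
recognizes $\sL$. Let $w$ be a critical word of $\cA$. Then property~(1) of
Theorem~\ref{thm:main} holds for this $w$, with a number $\rho\in(0,1)$ that is
a rate of $w$ in every $\cA_i$.
\end{lem}
\begin{proof}
We work in the limit semigroup $\bS$ of $\cA$. Fix $u$ such that
$V(u,lw^\infty r)\ne V(u,lwr)$ for some $l,r\in\bS^1$, and write $V(s)$ for
$V(u,s)$. A \emph{context with $n\ge1$ holes} is an expression
\[
 C(s)=c_0\,s\,c_1\,s\cdots s\,c_n\qquad(c_0,\dots,c_n\in\bS^1).
\]
It is \emph{separating} if $V(C(w^\infty))\ne V(C(w))$. It is \emph{normal with
base $e$} if $e=C(w^\infty)$ is idempotent, $c_0=ec_0$ and $c_n=c_ne$.

\head{Claim 1:} Let $C$ be a context, $x=C(w^\infty)^N$ and $z=C(w)^N$. Suppose
that $f$ is an idempotent with
\[
 f\preceq z,\qquad fxf=f,\qquad V(f)\ne V(C(w)).
\]
Then there is a normal separating context with base $f$. If $C$ is separating,
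then $f=x^\infty$ satisfies these conditions.

\head{Proof of the claim:}
The context $fC(s)^Nf$ is normal with base $fxf=f$. It is separating, because
$V(fzf)=V(z)=V(C(w))$ by Lemma~\ref{lem:absorb} and~\eqref{eq:power}.

Now let $C$ be separating and $f=x^\infty$. Since $w^\infty\preceq w$, we have
$f\preceq x\preceq z$. Lemma~\ref{lem:powers} gives $fx=f$, and hence $fxf=f$.
Finally, $V(f)=V(fx)=V(x)=V(C(w^\infty))$, again by Lemma~\ref{lem:absorb}
and~\eqref{eq:power}. This proves Claim~1.

\medskip
A separating context exists by the choice of $u$, so a normal one exists too.
Among the normal separating contexts, consider those whose base has least rank.
Among these, fix one with the fewest holes. Call it $C$, and call its base $e$.

\head{Claim 2:} $C$ has one hole.

\head{Proof of the claim:}
Suppose that it has more. Let $C'$ be obtained by filling the first hole with
$w$, and let $C''$ be obtained by filling all the other holes with $w^\infty$.
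Put $y=C'(w^\infty)=C''(w)$. Then $y\in\bS_e$ and $e\preceq y$. The context
$C''$ is normal with base $e$ and has one hole, so it is not separating. Thus
$V(y)=V(e)$. Since $C'(w)=C(w)$, it follows that $C'$ is separating.

If $y=e$, then $C'$ is normal with base $e$ and has fewer holes than $C$, which
is impossible. So $y\ne e$. By Lemma~\ref{lem:leak}(1) some $\leak_D(y)$ is
positive, and it is less than $1$ because $e\preceq y$. Hence $\Delta(y)<1$.
The idempotent $f=(y^N)^\infty\in\bS_e$ then has $\Delta(f)=0$. So $f\ne e$, and
$\rk(f)<\rk(e)$. By Claim~1, applied to $C'$, the element $f$ is the base of a
normal separating context. This contradicts the choice of $C$, and proves
Claim~2.

\medskip
Write $C(s)=lsr$. Here $l=el$ and $r=re$ belong to $\bS$. For $k\ge1$ put
$b_k=lw^kr$. These elements lie in $\bS_e$ and converge to $e$. They all have
the same two graphs, and $e\preceq b_k$. So each $\leak_D(b_k)$ is less than $1$
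and tends to $0$ as $k\to\infty$. Consequently there is a $c>0$ with
$1-\leak_D(b_k)\ge c$ for all $D$ and $k$, and Lemma~\ref{lem:leak}(2) gives
\begin{equation}
\label{eq:delta}
 \Delta(b_k)\le\exp(-c\,\leak(b_k)).
\end{equation}
For $j\ge1$ choose words $l_j$ and $r_j$ within distance $2^{-j}$ of $l$ and
$r$, respectively. For a sequence $\kappa=(k_j)$ of positive integers, let
\[
 \alpha_\kappa=u\,(l_1w^{k_1}r_1)(l_2w^{k_2}r_2)\cdots .
\]
The $j$-th block of this word has graph $\hi e$ and is within distance
$2^{1-j}$ of $b_{k_j}$. Let $\sL'$ be $\sL$ if $V(e)=1$, and its complement
otherwise.

\head{Claim 3:} $\alpha_\kappa\in\sL'$ if and only if
$\sum_j\leak(b_{k_j})<\infty$.

\head{Proof of the claim:}
If the series converges, then the blocks represent $e$ by
Lemma~\ref{lem:leak}(1). So $\alpha_\kappa\in\sL'$.

Suppose that it diverges. Cut $b_{k_1},b_{k_2},\dots$ into consecutive finite
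groups, in each of which the leaks sum to at least $1$. Apply
Lemma~\ref{lem:regroup} to the products of these groups. We obtain a coarser
grouping, whose products $t_0,t_1,\dots$ have summable distances to an
idempotent $f\in\bS_e$. The same grouping of the blocks of $\alpha_\kappa$
represents $f$. So it suffices to prove that $V(f)\ne V(e)$.

By~\eqref{eq:delta}, each $t_i$ has $\Delta(t_i)\le\exp(-c)$. Hence
$\Delta(f)<1$, so $f\ne e$ and $\rk(f)<\rk(e)$. We now check the conditions of
Claim~1 for $C$, where $x=e$ and $z=b_1^N$. Each $t_i$ has the same graphs as
some power $b_1^n$. Since $b_1^ne=b_1^n$ and $e\preceq b_1$, we have
$b_1^n\preceq b_1^{nN}$, and the last element has the same graphs as $z$. So
$t_i\preceq z$ for all $i$, and therefore $f\preceq z$. Also $fef=f$. If we had
$V(f)\ne V(b_1)$, Claim~1 would give a normal separating context with a base of
smaller rank than $e$. Hence $V(f)=V(b_1)\ne V(e)$. This proves Claim~3.

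\medskip
It remains to identify the series. Write
\[
 \leak(b_k)=g_1(k)+\dots+g_m(k),\qquad\text{where}\quad
 g_i(k)=\sum_{D\subseteq Q_i}\leak_D(b_k).
\]
Suppose that $\sum_jg_i(k_j)<\infty$ for some $i$. By Lemma~\ref{lem:leak}(1),
applied to the states of $Q_i$, the blocks of $\alpha_\kappa$ represent the
restriction of $e$ in the limit semigroup of $\cA_i$. Since $\cA_i$ recognizes
$\sL$ and restriction preserves verdicts, $\alpha_\kappa\in\sL'$. By Claim~3 we
conclude that, for all $i$ and $\kappa$,
\begin{equation}
\label{eq:equi}
 \sum_jg_i(k_j)<\infty\quad\Longrightarrow\quad\sum_j\leak(b_{k_j})<\infty .
\end{equation}
As $C$ is separating, $b_1\ne e$, and so $\leak(b_1)>0$. Taking all $k_j=1$
in~\eqref{eq:equi} shows that $g_i(1)>0$ for every $i$.

The number $g_i(k)$ is the sum of the values of the kernel of $lw^kr$ on a fixed
set of edges within $Q_i$. So it is a non-negative linear combination, with
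coefficients independent of $k$, of the entries of the $k$-th power of the
matrix $T_w$ of $\cA_i$. By Lemma~\ref{lem:growth}(1),
$g_i(k)\asymp k^{d_i}\rho_i^k$ for a rate $\rho_i$ of $w$ in $\cA_i$. Hence
$\leak(b_k)\asymp k^d\rho^k$ for $\rho=\max_i\rho_i$ and some $d\ge0$. We have
$0<\rho<1$, because $\leak(b_k)$ is positive and tends to $0$. With Claim~3,
this is property~(1).

Finally, let $\kappa$ list each $k\ge1$ exactly $\lceil\rho^{-k}\rceil$ times.
Then $\sum_j\leak(b_{k_j})$ diverges, whereas $\sum_jg_i(k_j)$ converges if
$\rho_i<\rho$. By~\eqref{eq:equi}, $\rho_i=\rho$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a positive number \emph{forced} if it has the property required of $\rho$
in~(2). Positive integer powers of a forced number are forced. Let $\cA_0$
recognize $\sL$. By Lemma~\ref{lem:critical} it has a critical word $w_0$, and
$w_0$ has finitely many rates in $\cA_0$. For each such rate $\theta$ that is
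not forced, choose a ring $R_\theta$ that shows this, and an automaton
$\cA_\theta$ over $R_\theta$ that recognizes $\sL$. Let $\cA$ be the disjoint
union of $\cA_0$ and all the $\cA_\theta$. Choose $t\ge1$ such that $w=w_0^t$ is
steady in $\cA$.

In $\cA_0$ we have $w\approx w_0$ and $w^\infty=w_0^\infty$, so $w$ is critical
there. Restriction to $\cA_0$ is onto and preserves verdicts, so $w$ is critical
in $\cA$ as well. Lemma~\ref{lem:series} gives~(1), with a number $\rho$ that is
a rate of $w$ in every summand of $\cA$. By Lemma~\ref{lem:growth}(2),
$\rho=\theta^t$ for a rate $\theta$ of $w_0$ in $\cA_0$. If $\theta$ were not
forced, then $\theta^t$ would be a rate of $w$ in $\cA_\theta$, and hence the
spectral radius of a non-negative matrix over $R_\theta$. This contradicts the
choice of $R_\theta$. So $\theta$ is forced, and so is $\rho$. This proves~(2).

For the converse, let $\sL$ be accepted by a nondeterministic B\"uchi automaton,
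and let $w$ be any word. There is an $n\ge1$ such that all the words $w^{nj}$,
$j\ge1$, connect the same pairs of its states, and connect the same pairs
through a final state. So the sequences $k_j=n$ and $k_j=nj$ give words that are
both in $\sL$ or both outside it. The series in~(1) diverges for the first
sequence and converges for the second.
\end{proof}

\begin{rem}
The words $l_j$ and $r_j$ cannot always be chosen independently of $j$. If they
could, the language of a PBA would be non-regular exactly when
$V(u,lw^\infty r)\ne V(u,lwr)$ for some \emph{words} $u,l,r$ and some steady word
$w$. This can be checked on the finitely many graphs of words, whereas
regularity is undecidable~\cite{LP20}.
\end{rem}

\section{Dependence on the probabilities}
\label{sec:dice}

We now draw the consequences of Theorem~\ref{thm:main}(2). The arithmetic
involved is a classical observation that goes back to Kronecker: a non-zero
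algebraic integer cannot have all its conjugates inside the unit circle.

\subsection{Changing the dice}

\begin{lem}
\label{lem:norm}
Let $K$ be a subfield of $\Real$, and let $\sL$ be a non-regular language that
is recognized over $K$. There is a number $\nu\in K\cap(0,1)$ that is integral
over every ring $R\subseteq K$ over which $\sL$ is recognized.
\end{lem}
\begin{proof}
Let $\rho$ be given by Theorem~\ref{thm:main}. Some power $\theta=\rho^t$ is the
spectral radius of a non-negative matrix over $K$. The minimal polynomial $F$ of
$\theta$ over $K$ divides the characteristic polynomial of this matrix. So all
roots of $F$ have modulus at most $\theta<1$. None of them is $0$, because $F$
is irreducible and $\theta\ne0$. Hence $\nu=|F(0)|$ lies in $K\cap(0,1)$.

Suppose that $\sL$ is recognized over $R\subseteq K$. Then $\rho$ is integral
over $R$, so $\theta$ is a root of a monic polynomial over $R$. This polynomial
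is divisible by $F$. So all roots of $F$ are integral over $R$, and so is their
product $\pm\nu$.
\end{proof}

\begin{thm}
\label{thm:prime}
For every non-regular language $\sL$ that is recognized over $\Rat$, there is a
prime $p$ such that every automaton over $\Rat$ that recognizes $\sL$ has a
transition probability whose reduced denominator is divisible by $p$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:norm} with $K=\Rat$, and let $p$ be a prime factor of the
reduced denominator of $\nu$. Let $n$ be the least common denominator of the
probabilities of an automaton that recognizes $\sL$. Then $\nu$ is integral over
$\Z[1/n]$, and hence belongs to $\Z[1/n]$. So $p$ divides $n$.
\end{proof}

Let $\mathbb{L}_n^{>0}$ and $\mathbb{L}_n^{=1}$ be the classes of languages
defined by PBAs over $\Z[1/n]$ under the probable and the almost-sure semantics,
respectively. For the next two theorems we assume that $\Sigma$ has at least two
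letters.

\begin{thm}
\label{thm:cobham}
For integers $m,n\ge2$, the following are equivalent.
\begin{enumerate}[(1)]
\item $m$ and $n$ are coprime.
\item Every language recognized over both $\Z[1/m]$ and $\Z[1/n]$ is
 $\omega$-regular.
\item $\mathbb{L}_m^{>0}\cap\mathbb{L}_n^{>0}=\Regular$.
\item $\mathbb{L}_m^{=1}\cap\mathbb{L}_n^{=1}=\DetReg$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:prime} shows that (1) implies (2). Every PBA has a reweighting
over $\Z[1/n]$, so $\Regular\subseteq\mathbb{L}_n^{>0}$ by
Proposition~\ref{prop:csv}. Clearly $\DetReg\subseteq\mathbb{L}_n^{=1}$. The
same inclusions hold for $m$. Hence (2) implies (3), and by the last part of
Proposition~\ref{prop:csv} it also implies (4). If a prime $p$ divides both $m$
and $n$, then Example~\ref{exa:lambda} with $\lambda=1/p$ refutes each of (2),
(3) and (4).
\end{proof}

For example, no PBA that uses fair coins recognizes $\sL_{1/3}$, however many
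states it has. The same argument applies to other rings.

\begin{thm}
\label{thm:rings}
Let $R_1$ and $R_2$ be subrings of a field $K\subseteq\Real$, both integrally
closed in $K$. The languages recognized over both $R_1$ and $R_2$ are exactly
the $\omega$-regular languages if and only if $R_1\cap R_2=\Z$.
\end{thm}
\begin{proof}
Every $\omega$-regular language is recognized over $\Z$. If a non-regular
language is recognized over both rings, then the number $\nu\in(0,1)$ of
Lemma~\ref{lem:norm} belongs to $R_1\cap R_2$. Conversely, if $R_1\cap R_2$
contains a non-integer, then it contains its fractional part $\lambda$, and
Example~\ref{exa:lambda} applies.
\end{proof}

For instance, let $x\in(0,1)$ be transcendental, and take $K=\Rat(x)$,
$R_1=\Rat$ and $R_2=\Z[x]$. It follows that an automaton that tosses only a coin
of bias $x$ cannot recognize any non-regular language of a PBA with rational
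probabilities.

\begin{rem}
Theorem~\ref{thm:cobham} does not extend to arbitrary cutpoints. Consider the
non-regular language of words $v\,c^\omega$ in which $v\in\{a,b\}^*$ has more
$a$'s than $b$'s (cf.~\cite{LP20}). For any $n\ge2$, a PBA over $\Z[1/n]$ can
reject all words of a different shape and accept $v\,c^\omega$ with probability
$\frac1n\,n^{-|v|_b}+\frac1n(1-n^{-|v|_a})$. This exceeds $\frac1n$ exactly on
the language.
\end{rem}

\subsection{Insensitive automata}

A non-regular language can be recognized only with exceptional probabilities,
even if the automaton is redesigned for each choice of them.

\begin{thm}
\label{thm:generic}
Let $\sL$ be non-regular and let $n\ge1$. The set of $x\in\Real^n$ such that
$\sL$ is recognized over $\Z[x_1,\dots,x_n]$ is contained in a countable union
of zero sets of non-zero real polynomials. In particular it is a Lebesgue null
set, and it is countable if $n=1$.
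\end{thm}
\begin{proof}
We may assume that the set is non-empty, and take $\rho$ from
Theorem~\ref{thm:main}. Let $x$ be in the set. There are an integer $t\ge1$ and
a square matrix $M(X)$ of integer polynomials in $X=(X_1,\dots,X_n)$ such that
$M(x)$ is non-negative with spectral radius $\theta=\rho^t$. Let
$\chi(X,Y)\in\Z[X,Y]$ be the characteristic polynomial of $M(X)$, which is monic
in $Y$. Then $\chi(x,\theta)=0$. There are countably many pairs $(t,M)$, so it
suffices to show that $\chi(X,\theta)$ is not the zero polynomial in $X$.

Suppose that it is. Then $\chi(0,\theta)=0$, so $\theta$ is an algebraic
integer. As a polynomial in $X$, $\chi$ has coefficients in $\Z[Y]$. They vanish
at $\theta$, and hence at every conjugate $\theta'$ of $\theta$. So each
$\theta'$ is an eigenvalue of $M(x)$, and $0<|\theta'|\le\theta<1$. The product
of the conjugates is then a non-zero integer of modulus less than $1$, which is
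impossible.
\end{proof}

A reweighting of a PBA $\cB$ is specified by listing, for each state and symbol,
all but one of the positive probabilities. In this way the reweightings form an
open subset of some $\Real^n$. Fix one of the two semantics. Call $\cB$
\emph{insensitive} if the reweightings with the same language as $\cB$ do not
form a null set. If $n=0$ then $\cB$ is deterministic, and it counts as
insensitive. In particular, $\cB$ is insensitive if all reweightings
sufficiently close to it have the same language.

\begin{cor}
\label{cor:insensitive}
Insensitive PBAs define exactly $\Regular$ under the probable semantics, and
exactly $\DetReg$ under the almost-sure semantics. In both cases they have the
same expressive power as hierarchical PBAs.
\end{cor}
\begin{proof}
The reweighting with parameters $x$ is over $\Z[x_1,\dots,x_n]$. So the language
of an insensitive PBA is $\omega$-regular, by Theorem~\ref{thm:generic} if
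$n\ge1$ and trivially if $n=0$. Under the almost-sure semantics it then lies in
$\DetReg$, by Proposition~\ref{prop:csv}. Conversely, hierarchical PBAs are
insensitive under the probable semantics and define all of $\Regular$, while
deterministic B\"uchi automata are insensitive and define all of $\DetReg$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Under the probable and almost-sure semantics, every non-regular language of a
finite probabilistic automaton on infinite strings tests the convergence of a
series whose base constrains all automata for the language. As a result, the
$\omega$-regular languages are the only ones that can be recognized with two
coprime kinds of dice, and the only ones that can be recognized without exact
knowledge of the probabilities.

Two questions remain open. The first is whether
$\mathbb{L}_m^{>0}\cap\mathbb{L}_n^{>0}=\mathbb{L}_{\gcd(m,n)}^{>0}$ when
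$\gcd(m,n)>1$. Our proof identifies a common rate, but it does not construct a
common automaton. The second is whether there is a similar theorem for
probabilistic pushdown automata. There the behavior of a word is no longer
described by a finite matrix.

\end{document}
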